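\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Early Alignment in Two-Layer Networks\\ Does Not Stop at Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a two-layer network is trained from a small initialisation, its neurons first turn towards the critical points of a correlation function $G$. Boursier and Flammarion (2025) quantified this phenomenon uniformly in the width, assuming that $G$ has no saddle point. We remove this assumption for leaky ReLU networks, and for ReLU neurons whose limit dynamics keeps three data points active. On almost every dataset, each such neuron initialised outside finitely many hyperplanes aligns with a local extremum of $G$, along every solution of the gradient flow. Our bound holds on a time range at least three times longer, and its exponential rate is twice as large, which is optimal. The main step is an algebraic proof that, in the limit dynamics, a generic neuron never reaches two activation boundaries at once.
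\end{abstract}

\noindent\textbf{Keywords:} Early Alignment, Gradient Flow, ReLU Networks, Saddle Points

\section{Introduction}

With a small initialisation, the directions of the neurons of a network settle long before its predictions change. \citet{maennel} identified this early alignment phase for one hidden ReLU layer. They argued, partly heuristically, that each neuron follows the gradient flow of a piecewise linear function $G$ on the sphere and ends at one of its extrema. This phase is the first step in complete analyses of training on structured data \citep{lyu,orth,min,threshold}; see \citet{chou} for a recent survey.

For general data, \citet{bf} proved an alignment theorem whose constants do not depend on the width. It assumes that $G$ has no saddle point, which already fails on an open set of datasets of three points in $\R^3$ (Section~\ref{sec:discussion}). Saddles are an obstacle because the flow is not unique there: a neuron can rest on one and leave at any time. The version in their Appendix~E allows saddles, but only treats neurons that start positively correlated, and assumes that these never leave in this way.

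One would like to say that a random neuron avoids saddles. The smooth argument does not apply, since the flow is not invertible. Neurons slide along activation boundaries, and an open set of initial directions can collapse onto a single trajectory. From then on, the initialisation supplies no randomness. This difficulty leads \citet{lyu} and \citet{kumar} to assume that the initialisation is \emph{non-branching}, i.e., that the limit dynamics has a unique solution. \citet{kumar} ask whether almost every initialisation is non-branching, and point out that this seems difficult even for two-layer (leaky) ReLU networks.

\paragraph{Contributions.} Theorem~\ref{thm:main} improves the alignment theorem of \citet{bf} in three ways, and remains uniform in the width and in the choice of solution.
\begin{enumerate}
\item The function $G$ may have saddle points. The limit direction is nevertheless a strict local extremum, determined by the initialisation of the neuron alone.
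\item For an initialisation scale $\lambda$ and $M=\max|G|$, alignment holds until time $\frac1M\ln\frac1\lambda-O(1)$. The earlier range ends before $\frac1{3M}\ln\frac1\lambda$.
\item On that earlier range, the error $O(e^{-\mu t})$ becomes $O(e^{-2\mu t})$, where $\mu$ is the growth rate of the neuron. This exponent is optimal.
\end{enumerate}
The proof rests on Theorem~\ref{thm:limit}, which answers the question of \citet{kumar} for balanced initialisations and almost every dataset. For leaky ReLU, neither theorem needs any structure in the data. For ReLU, they require the neuron to keep three points active. This is automatic, with high probability, for symmetric inputs and $n\ge7d$. We do not treat the other ReLU neurons.

\medskip

The results of \citet{kumar} cover more architectures, but assume non-branching and concern a fixed network. \citet{tsoy} obtain growth rates and follow the dominant neurons up to a constant scale, for a smoothed activation and a fixed width. The smoothing removes the non-uniqueness that we deal with here.

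\section{Setting}

The data are $(x_k,y_k)_{k\in[n]}$, and $X\in\R^{n\times d}$ has rows $x_k^\top$. We take $n\ge d\ge2$; see Remark~\ref{rem:data} for $n<d$. The network and its training loss are
\[
h_\theta(x)=\sum_{j=1}^m a_j\sigma(\ip{w_j}{x}),\qquad L(\theta)=\frac1n\sum_{k=1}^n\ell(h_\theta(x_k),y_k),
\]
where $\sigma(z)=\max(z,\gamma z)$ and $\gamma\in[0,1)$. We consider any absolutely continuous solution of $\dot\theta^t\in-\partial L(\theta^t)$, where $\partial$ is the Clarke subdifferential.

\begin{assumption}\label{ass:loss}
For each $k$, the function $\ell(\cdot,y_k)$ has a $1$-Lipschitz derivative, and $c_k:=-\frac1n\partial_1\ell(0,y_k)$ is non-zero.
\end{assumption}

This covers the losses $\frac12(\hat y-y)^2$ with non-zero labels and $\ln(1+e^{-\hat yy})$ with labels $\pm1$.

\paragraph{Initialisation.} We use the dominated mean field initialisation of \citet{bf}. All we need from it is that
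\begin{equation}\label{eq:init}
0<\|w_j^0\|\le|a_j^0|\quad\text{for all }j,\qquad\sum_{j=1}^m(a_j^0)^2\le\lambda^2.
\end{equation}
A neuron is \emph{balanced} if $\|w_j^0\|=|a_j^0|$.

\subsection{Notations}

The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend only on $X$, $(c_k)$ and $\gamma$, and never on $m$. The activation pattern of $w$ is $A(w)=(\sign\ip{x_k}{w})_k\in\{-1,0,1\}^n$. Hyperplanes and half-spaces pass through the origin.

\section{Alignment in the Presence of Saddle Points}

By the chain rule, each neuron satisfies for almost every $t$
\begin{equation}\label{eq:neuron}
\dot w_j^t=a_j^tD_j^t,\qquad\dot a_j^t=\ip{w_j^t}{D_j^t},\qquad
D_j^t=-\frac1n\sum_k\eta_{jk}^t\,\partial_1\ell(h_{\theta^t}(x_k),y_k)\,x_k,
\end{equation}
with $\eta_{jk}^t\in\partial\sigma(\ip{x_k}{w_j^t})$. This gives the classical conservation of $(a_j^t)^2-\|w_j^t\|^2$ \citep{du}, so that $\|w_j^t\|\le|a_j^t|$ at all times. Define
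\[
G(w)=\sum_kc_k\sigma(\ip{x_k}{w}),\qquad
\partial G(w)=\Big\{\sum_k\eta_kc_kx_k\ \Big|\ \eta_k\in\partial\sigma(\ip{x_k}{w})\Big\},
\]
and $M=\max_{\|w\|=1}|G(w)|$. While the predictions are small, $D_j^t$ is close to $\partial G(w_j^t)$. Up to a change of time and scale, the neuron then approximately follows the \emph{limit dynamics}
\begin{equation}\label{eq:limit}
v'(s)\in\varsigma\,\partial G(v(s)),\qquad v(0)=w,
\end{equation}
where $(\varsigma,w)=(\varsigma_j,\bar w_j^0):=(\sign a_j^0,\,w_j^0/\|w_j^0\|)$.

\begin{condition}\label{cond}
The pair $(\varsigma,w)$ satisfies Condition~\ref{cond} if $\gamma>0$, or if along every solution of \eqref{eq:limit} with values in $\R^d\setminus\{0\}$, at least three of the products $\ip{x_k}{v(s)}$ are positive at each time.
\end{condition}

\begin{thm}\label{thm:main}
Fix $\gamma$, and a loss and labels satisfying Assumption~\ref{ass:loss}. For Lebesgue-almost every $X$, there are a finite union of hyperplanes $\cE\subset\R^d$ and a constant $C$ with the following property. Consider any width, any $\lambda>0$, any initialisation satisfying \eqref{eq:init} and any solution. Let $\tau=\frac1M\ln\frac1\lambda-C$.
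\begin{enumerate}
\item[(i)] For all $j$ and $0\le t\le\tau$, $\ \frac12e^{-Mt}\le a_j^t/a_j^0\le2e^{Mt}$.
\item[(ii)] Suppose that $(\varsigma_j,\bar w_j^0)$ satisfies Condition~\ref{cond} and that $\dist(\bar w_j^0,\cE)\ge\alpha$, where $0<\alpha\le\frac12$. There is a strict local maximum $w_j^*$ of $\varsigma_jG$ on the unit sphere, with $\mu_j:=\varsigma_jG(w_j^*)\ne0$, such that the following holds whenever $C\ln\frac1\alpha\le t\le\tau$.

If $\mu_j>0$, then $A(w_j^t)=A(w_j^*)$ and
\begin{equation}\label{eq:rate}
1-\frac{\ip{w_j^*}{w_j^t}}{|a_j^t|}\le\alpha^{-C}e^{-2\mu_jt}+C\lambda^4e^{4Mt},
\qquad\alpha^Ce^{\mu_jt}\le\frac{a_j^t}{a_j^0}\le\alpha^{-C}e^{\mu_jt}.
\end{equation}
If $\mu_j<0$, then $w_j^t/\|w_j^t\|=w_j^*$, unless $w_j$ has vanished by time $t$. A balanced neuron never vanishes.

The direction $w_j^*$ depends only on $\varsigma_j$ and on the connected component of $\R^d\setminus\cE$ that contains $w_j^0$.
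\end{enumerate}
\end{thm}

The vector $G(w_j^*)w_j^*$ is an extremal vector in the terminology of \citet{bf}. Their theorem concerns the times $t=\varepsilon\ln(1/\lambda)/D_{\max}$, where $\varepsilon<\frac13$ and $D_{\max}\ge M$, and bounds the error in \eqref{eq:rate} by $O(e^{-\mu_jt})$. At these times $\lambda^4e^{4Mt}\le e^{-8Mt}$, so our bound is of the order of the square of theirs. Our bound also tends to $0$ at $t=\varepsilon\ln(1/\lambda)/M$ for every $\varepsilon\in(0,1)$. A proviso on vanishing neurons appears in their theorem too, where such neurons are assumed to stay at $0$. Here it only concerns the case $\mu_j<0$.

Since \eqref{eq:rate} is polynomial in $1/\alpha$, the expected fraction of unaligned neurons is polynomially small in $\lambda$.

\begin{coro}\label{coro}
Let $X$ be as in Theorem~\ref{thm:main} and $\varepsilon\in(0,1)$. There are $\beta,\lambda_0>0$, independent of $m$, such that the following holds for $\lambda<\lambda_0$ and $t=\varepsilon\ln(1/\lambda)/M$. Suppose that the neuron $j$ is balanced and satisfies Condition~\ref{cond} almost surely, and that $\bar w_j^0$ has a density bounded by $\Gamma$ on the sphere. Then, with probability at least $1-C\Gamma\lambda^\beta$, every solution satisfies $\big\|w_j^t/\|w_j^t\|-w_j^*\big\|\le\lambda^\beta$.
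\end{coro}

\begin{rem}
For ReLU, Condition~\ref{cond} holds in each of the following cases.

(a) Every open half-space contains three inputs. By \citet{wendel}, $q$ independent points with a common symmetric density lie in some closed half-space with probability $2^{1-q}\sum_{i<d}\binom{q-1}{i}$. Splitting such a sample into three groups shows that (a) holds with probability $1-e^{-\Omega(n)}$ when $n\ge7d$.

(b) The inputs are arbitrary and $\varsigma G(w)>2\max_k|c_k|\|x_k\|$, a threshold of order $1/n$ for bounded data. Indeed, $\varsigma G(v)/\|v\|$ is non-decreasing along \eqref{eq:limit}, and it cannot exceed this threshold when at most two points are active.
\end{rem}

\begin{rem}\label{rem:data}
By Fubini's theorem, Theorem~\ref{thm:main} holds almost surely for data with a density, as assumed by \citet{bf}. It also allows discrete labels. If $n<d$, the components of the neurons orthogonal to the inputs never move. The theorem then applies to the projections on the span of the inputs, since the conditions that we impose on $X$ depend only on $XX^\top$.
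\end{rem}

\paragraph{Sketch of proof.} Take $\varsigma=1$. Theorem~\ref{thm:limit} below provides a polygonal solution of \eqref{eq:limit}, to which we compare the neuron. The terms of $G$ with $c_k<0$ are concave and cannot separate two trajectories. Those with $c_k>0$ can, but only while the trajectories lie on different sides of $x_k^\perp$. The polygon crosses these hyperplanes one at a time, which lets us show that each crossing multiplies the error by at most a constant. After a time $O(\ln\frac1\alpha)$, the neuron is trapped in its final activation cone. There, \eqref{eq:neuron} is a perturbed linear system, which yields \eqref{eq:rate}. The full proof is in Appendix~\ref{app:main}.

\section{Generic Uniqueness of the Limit Dynamics}

The next result is what replaces the assumption on saddle points.

\begin{thm}\label{thm:limit}
Fix $\gamma$ and non-zero $(c_k)$. For almost every $X$, there are a finite union of hyperplanes $\cE$ and an integer $N_*$ such that the following holds whenever $w\notin\cE$ and $(\varsigma,w)$ satisfies Condition~\ref{cond}.

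The solution of \eqref{eq:limit} is unique up to its first zero, if any, and is a polygonal line with at most $N_*$ corners. Its direction converges to a strict local maximum $w^*$ of $\varsigma G$ on the sphere, which depends only on $\varsigma$ and on the component of $w$ in $\R^d\setminus\cE$. Moreover $G(w^*)\ne0$, and the solution reaches $0$ if and only if $\varsigma G(w^*)<0$.
\end{thm}

For a balanced neuron, the system $\dot w\in a\,\partial G(w)$, $\dot a=G(w)$ studied by \citet{kumar} is \eqref{eq:limit} under the change of time $\dot s=\|v(s)\|$, and it does not reach $0$ in finite time. The balanced initialisations covered by Theorem~\ref{thm:limit} are thus non-branching.

\subsection{Sketch of Proof}

A trajectory has a unique continuation as long as it reaches the hyperplanes $x_k^\perp$ one at a time. Once the sequence of visited cones is fixed, a simultaneous hit is a rational equation in $(X,w)$, linear in $w$. We have to show that this equation is not an identity. The usual proof of such transversality statements, as in the Kupka--Smale theorem, perturbs the vector field near one point. This is not available here, as moving one input changes the velocity all along the trajectory.

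We use instead that a rational identity also holds for data on which the sequence of cones is no longer a trajectory, in particular for Gram matrices $XX^\top$ of low rank. At rank $r$, a step that ends on $r$ hyperplanes erases the effect of all earlier steps. This allows an induction on $r$, whose only difficult case is a piece of trajectory that comes back exactly to its starting point.

To exclude such a return, we expand the displacement into partial fractions. Leaving a cone through a boundary creates a pole. Entering the same cone through the same boundary would cancel it, but this cannot happen, because the velocity is constant in the cone. The remaining cancellations come from excursions that meet fewer hyperplanes at a time, and their residues give the same problem at rank $r-1$. Appendix~\ref{app:alg} contains this argument, and Appendix~\ref{app:limit} deduces Theorem~\ref{thm:limit}.

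\section{Discussion}\label{sec:discussion}

\paragraph{Saddle points are not degenerate cases.} In $\R^3$, take $x_1=(1,-1,-1)$, $x_2=(0,1,0)$, $x_3=(0,0,1)$, all $c_k=1$ and $0<\gamma<\frac23$. The vector $D=\frac23x_1+x_2+x_3$ is orthogonal to $x_1$. Near $D/\|D\|$,
\[
G(w)=\ip Dw+\sigma(\ip{x_1}{w})-\tfrac23\ip{x_1}{w}.
\]
This point is a strict maximum along the circle $\ip{x_1}{w}=0$, and $G$ increases linearly on both sides of that circle. It is thus a saddle, and it persists under small perturbations of the data.

\paragraph{Optimality.} If $|a_j^0|>\|w_j^0\|$, the error in \eqref{eq:rate} is at least
\[
1-\frac{\|w_j^t\|}{|a_j^t|}\ge\frac{(a_j^0)^2-\|w_j^0\|^2}{2(a_j^t)^2},
\]
which is of order $e^{-2\mu_jt}$. The exponent $2\mu_j$ therefore cannot be improved. Also, a neuron with $\mu_j=M$ has grown by a factor of order $1/\lambda$ at time $\tau$. The theorem thus covers the whole period in which the weights are small.

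\paragraph{Limitations.} We prove nothing for ReLU neurons that fail Condition~\ref{cond}, such as those that die. With fewer than three active points, some of the poles that we separate can collide. The theorem of \citet{bf} does treat these neurons when $G$ has no saddle, and in that case it can also apply to initial directions in $\cE$. Finally, we do not estimate how $C$ grows with $n$ and $d$.

\section{Conclusion}

For leaky ReLU networks on generic data, saddle points of the correlation function affect only a vanishing fraction of the neurons, whatever the width. The other neurons settle at local extrema and stay there until the network leaves the neighbourhood of the origin. The same holds for ReLU neurons that keep three points active. We leave the remaining ReLU neurons as an open problem.

\begin{thebibliography}{99}
\bibitem[Boursier and Flammarion(2025a)]{bf} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 26(183):1--75, 2025a.
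\bibitem[Boursier and Flammarion(2025b)]{threshold} E.~Boursier and N.~Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. \emph{ICML}, 2025b.
\bibitem[Boursier et~al.(2022)]{orth} E.~Boursier, L.~Pillaud-Vivien and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
\bibitem[Br\'ezis(1973)]{brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem[Chou et~al.(2026)]{chou} H.-H.~Chou, J.~Maly and H.~Rauhut. Compressive sensing -- introduction and relations to deep learning. arXiv:2608.24211, 2026.
\bibitem[Du et~al.(2018)]{du} S.~Du, W.~Hu and J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Kumar and Haupt(2024)]{kumar} A.~Kumar and J.~Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. \emph{TMLR}, 2024.
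\bibitem[Lyu et~al.(2021)]{lyu} K.~Lyu, Z.~Li, R.~Wang and S.~Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. \emph{NeurIPS}, 2021.
\bibitem[Maennel et~al.(2018)]{maennel} H.~Maennel, O.~Bousquet and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem[Min et~al.(2024)]{min} H.~Min, E.~Mallada and R.~Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. \emph{ICLR}, 2024.
\bibitem[Tsoy and Konstantinov(2024)]{tsoy} N.~Tsoy and N.~Konstantinov. Simplicity bias of two-layer networks beyond linearly separable data. \emph{ICML}, 2024.
\bibitem[Wendel(1962)]{wendel} J.~G.~Wendel. A problem in geometric probability. \emph{Mathematica Scandinavica}, 11:109--111, 1962.
\end{thebibliography}

\appendix

\section{Absence of Simultaneous Hits}\label{app:alg}

This section is purely algebraic. \emph{Generic} means outside a proper algebraic subset of the parameters under discussion.

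\subsection{Additional Quantities}

Let $(e_k)$ be the canonical basis of $\R^n$. For $u\in\{-1,0,1\}^n$, let $S(u)=\{k\mid u_k=0\}$ and
\[
g_u=\sum_{k:\,u_k=1}c_ke_k+\gamma\sum_{k:\,u_k=-1}c_ke_k.
\]
An \emph{itinerary} is a finite, possibly empty, sequence of \emph{steps} $(u^i,k_i)_{1\le i\le N}$. Step $i$ stands for a motion in the cone $A^{-1}(u^i)$ that ends on $x_{k_i}^\perp$. Write $S_i=S(u^i)$, $g_i=g_{u^i}$ and $T_i=S_i\cup\{k_i\}$. We require $k_i\notin S_i$, $g_i\ne0$ and $|T_i|\le d-1$. The \emph{size} of the step is $|T_i|$, which is the dimension of both
\[
\cT_i=\operatorname{span}(e_k,\ k\in T_i)\qquad\text{and}\qquad\cA_i=\operatorname{span}(e_k,\ k\in S_i)+\R g_i.
\]
The itinerary is \emph{admissible} if the following hold.
\begin{itemize}
\item[(I1)] $u^{i+1}$ agrees with $u^i$ outside $T_i$ and differs from it at $k_i$.
\item[(I2)] If $u^{i+1}=u^j$, then $k_j\notin T_i$. In particular $k_{i+1}\notin T_i$.
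\item[(I3)] If step $i$ has size at most $d-2$, then $g_i$ has at least three non-zero coordinates.
\item[(I4)] If steps $i,j$ have size at most $d-2$ and $\cA_i=\cA_j$, then $u^i=u^j$ or $u^i=-u^j=\pm\mathbf1$.
\end{itemize}
Here $\mathbf1=(1,\dots,1)$. Since $(1-\gamma)c_{k_i}\ne0$, (I1) implies
\begin{equation}\label{eq:incl}
\cT_i\subset\cA_i+\cA_{i+1},\qquad\cA_{i+1}\subset\cA_i+\cT_i.
\end{equation}

Let $K$ be a symmetric $n\times n$ matrix. Step $i$ is \emph{defined} at $K$ if the pairing $(b,\vartheta)\mapsto b^\top K\vartheta$ on $\cT_i\times\cA_i$ is non-degenerate. It then acts on $z\in\R^n$ by
\[
\Pi_iz=z+K\vartheta_i,\qquad\text{where $\vartheta_i\in\cA_i$ is determined by }\Pi_iz\perp\cT_i.
\]
A statement holds \emph{at rank $r$} if it holds for $K=\sum_{q\le r}\xi_q\xi_q^\top$ with generic $\xi_1,\dots,\xi_r\in\R^n$. A step of size $r$ is defined at rank $r$, because the determinant of the pairing is then a product of two non-zero determinants. It is therefore defined at every larger rank.

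\begin{prop}\label{prop:hit}
Consider an admissible itinerary and $l\notin T_N$, with $T_0=\emptyset$. For generic $X\in\R^{n\times d}$ and $K=XX^\top$, the linear form $w\mapsto(\Pi_N\cdots\Pi_1Xw)_l$ is non-zero.
\end{prop}

We fix the itinerary for the rest of this section. A \emph{window} $W$ is an interval of steps, and $\Pi_W$ is the composition of its maps. For $f,\nu\in\R^n$, run $W$ from $z=f$ and set
\[
B_W(f,\nu)=\sum_{i\in W}\ip{\nu}{\vartheta_i}.
\]
This is bilinear in $(f,\nu)$ and rational in $K$. Relative to $(f,\nu)$, we use the following terms.
\begin{itemize}
\item Step $i$ is \emph{moving} if $f\not\perp\cT_i$. It is \emph{visible} if $\nu\not\perp\cA_i$.
\item A window is \emph{effective} if it contains a moving step $j$ and a visible step $j'\in\{j,j+1\}$.
\item A non-empty window is \emph{$r$-closed} if its steps have size at most $r$ and one of the following holds: its last step has size $r$ and is not moving, or the window is followed in the itinerary by an invisible step.
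\end{itemize}

\subsection{Additional Lemmas}

\begin{lem}\label{lem:frames}
Let $F$ be the span of generic $\xi_1,\dots,\xi_{r-1}$. For each subspace $\cL\subset\R^n$ of dimension $r$ in a given finite list, $\cL\cap F^\perp$ is a line $\R b_\cL$. Moreover:
\begin{enumerate}
\item[(a)] $b_\cL$ lies outside any prescribed proper subspace of $\cL$;
\item[(b)] if $\cL_1,\cL_2,\cL_3$ are distinct and their sum has dimension at least $r+2$, then $b_{\cL_1},b_{\cL_2},b_{\cL_3}$ are linearly independent.
\end{enumerate}
\end{lem}
\begin{proof}
Using cofactors, $b_\cL$ can be chosen polynomial in the $\xi_q$, so one example suffices for each claim. For (a), choose $b\in\cL$ outside the subspace and take the $\xi_q$ generic in $b^\perp$.

For (b), take generic $b_i\in\cL_i$. Modulo any one of the three subspaces, the other two are non-zero and together span a space of dimension at least $2$. The two corresponding vectors are thus independent in this quotient. Hence $P=\operatorname{span}(b_1,b_2,b_3)$ has dimension $3$ and $P\cap\cL_i=\R b_i$. Taking the $\xi_q$ generic in $P^\perp$ gives $\cL_i\cap F^\perp=\R b_i$.
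\end{proof}

\begin{lem}[No exact return]\label{lem:return}
Let $0\le r\le d-2$ and $f,\nu\in\R^n$. Let $\mathcal W$ be a finite family of $r$-closed windows. If $\sum_{W\in\mathcal W}B_W(f,\nu)=0$ at rank $r$, then no window of $\mathcal W$ is effective.
\end{lem}

\begin{proof}
We use induction on $r$, the case $r=0$ being vacuous. Call \emph{top} the steps of size $r$ in the windows of $\mathcal W$. They cut each window into \emph{gaps}, possibly empty, whose steps have size at most $r-1$. A \emph{link} is a pair $h<i$ of successive top steps of the same window. All are counted with multiplicity over $\mathcal W$. Empty gaps are discarded when the induction hypothesis is applied.

\medskip
\emph{1) Two identities.} Let $E=\operatorname{span}(\xi_1,\dots,\xi_r)$ and $\xi=\xi_r$. For $\cL$ of dimension $r$, let $R_\cL f$ be the unique point of $f+E$ orthogonal to $\cL$. In the notation of Lemma~\ref{lem:frames}, $b_\cL^\perp=\cL^\perp\oplus F$, so that
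\begin{equation}\label{eq:R}
R_\cL f=J_\cL\big(f-\phi_\cL(f)\xi\big),\qquad\phi_\cL(f)=\frac{\ip{b_\cL}{f}}{\ip{b_\cL}{\xi}}.
\end{equation}
Here $J_\cL$ is a linear map, independent of $\xi$, equal to the identity on $\cL^\perp$ and to $0$ on $F$.

For a gap $V$, set $f_V=R_{\cT_h}f$ if it follows a top step $h$ of its window, and $f_V=f$ otherwise. Set $\nu_V=R_{\cA_i}\nu$ if it precedes a top step $i$ of its window, and $\nu_V=\nu$ otherwise.

Take $K=\sum_q\epsilon_q\xi_q\xi_q^\top$, with $\epsilon_r=\epsilon>0$ and the other $\epsilon_q=1$. Every displacement lies in $E$, so the state on entering $V$ is $f_V$. If $V$ precedes a top step $i$, let $\vartheta$ be the sum of the $\vartheta_j$ over $V\cup\{i\}$. Then $K\vartheta=R_{\cT_i}f-f_V$. As $\nu_V\perp\cA_i$ and $\nu-\nu_V\in E$,
\[
\ip\nu\vartheta=B_V(f_V,\nu_V)+\sum_{q\le r}\epsilon_q^{-1}(\nu-\nu_V)^{[q]}(R_{\cT_i}f-f_V)^{[q]},
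\]
where $[q]$ denotes the coordinate on $\xi_q$ in $E$. Summing over all gaps and windows yields
\[
0=\sum_VB_V(f_V,\nu_V)+\sum_{q\le r}\epsilon_q^{-1}\Lambda_q,
\]
with $\Lambda_q$ independent of $\epsilon$. The first sum has a limit as $\epsilon\to0$, since the steps of the gaps are defined at rank $r-1$. Hence $\Lambda_r$ vanishes identically. The maps $R_\cL$ depend only on $E$, so permuting the $\xi_q$ shows that all $\Lambda_q$ vanish. Writing out $\Lambda_r=0$, and letting $\epsilon\to0$, we obtain
\begin{gather}
\sum_{i\text{ top}}\phi_{\cA_i}(\nu)\phi_{\cT_i}(f)=\sum_{(h,i)\text{ link}}\phi_{\cA_i}(\nu)\phi_{\cT_h}(f),\label{eq:id1}\\
\sum_VB_V(f_V,\nu_V)=0.\label{eq:id2}
\end{gather}
In \eqref{eq:id2} and below, the forms $B_V$ are computed at rank $r-1$ and do not depend on $\xi$.

\medskip
\emph{2) Residues.} Fix generic $\xi_1,\dots,\xi_{r-1}$ and view both identities as functions of $\xi$. By Lemma~\ref{lem:frames}(a), distinct spaces $\cL$ give distinct polar hyperplanes $b_\cL^\perp$. Also $\ip{b_\cL}{f}\ne0$ unless $f\perp\cL$, in which case $R_\cL f=f$. The same holds for $\nu$.

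Let $\cA$ and $\cT\ne\cT'$ come from top steps. By (I3), $\cA$ is not contained in any coordinate subspace of dimension $r+1$. Thus $\cA\notin\{\cT,\cT'\}$ and $\dim(\cA+\cT+\cT')\ge r+2$. By Lemma~\ref{lem:frames}(b), the hyperplanes $b_\cT^\perp$ remain distinct inside $b_\cA^\perp$.

Suppose that $\nu\not\perp\cA$ and $f\not\perp\cT$. Multiply each identity by $\ip{b_\cA}{\xi}$ and restrict it to $b_\cA^\perp$. Then multiply by $\ip{b_\cT}{\xi}$ and restrict to $b_\cT^\perp$. From \eqref{eq:id1} we get
\begin{equation}\label{eq:count}
\#\{i\text{ top}\mid(\cT_i,\cA_i)=(\cT,\cA)\}=\#\{(h,i)\text{ link}\mid(\cT_h,\cA_i)=(\cT,\cA)\}.
\end{equation}
From \eqref{eq:id2} and \eqref{eq:R} we get $\sum_VB_V(J_\cT\xi,J_\cA\xi)=0$ on $b_\cA^\perp\cap b_\cT^\perp$, where $V$ runs over the gaps inside the links counted in \eqref{eq:count}. For these gaps, therefore,
\begin{equation}\label{eq:double}
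\sum_VB_V(\omega,\omega)=0\quad\text{at rank }r-1,\quad\text{for all }\omega\perp\cA+\cT.
\end{equation}

\medskip
\emph{3) No top step is both moving and visible.} Suppose that $j$ is such a step. By \eqref{eq:count}, some link $(h,i)$ has $T_h=T_j$ and $\cA_i=\cA_j$.

Assume first that $u^i=u^j$. As $k_j\in T_h$, (I2) shows that the gap inside this link is not empty. Its first step has $k_{h+1}\notin T_j$. By (I3), $g_j$ has two non-zero coordinates outside $T_j$, so there is $\omega\perp\cA_j+\cT_j$ with $\omega_{k_{h+1}}\ne0$. For the pair $(\omega,\omega)$, step $h+1$ is moving. By \eqref{eq:incl}, one of the steps $h+1$ and $h+2$ is visible. That step is not $i$, so the gap is effective. All the gaps in \eqref{eq:double} are followed by an invisible step, and this contradicts the induction hypothesis.

By (I4), what remains is the case $r=1$ and $u^i=-u^j=\pm\mathbf1$. In particular, we now know that a top step with a non-constant pattern cannot be moving and visible. Let $u'$ be $u^j$ with the sign at $k_j$ reversed; it is non-constant. All gaps are empty, so $i=h+1$ and $u^h=-u'$. Step $h$ is moving, hence invisible.

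Step $j+1$ is invisible too. If $j$ ends its window, this follows from closedness. Otherwise $u^{j+1}=u'$, and if this step were visible, \eqref{eq:count} and (I4) would give a moving and visible top step with pattern $u'$. In both cases $g_{u'}\in\cA_{j+1}$. Thus $\nu$ is orthogonal to $g_{u'}+g_{-u'}=(1+\gamma)g_{\mathbf1}$, which spans $\cA_j$. This contradicts the visibility of $j$.

By \eqref{eq:count}, it also follows that no link $(h,i)$ has $h$ moving and $i$ visible.

\medskip
\emph{4) The three types of gaps.} A gap has \emph{type $\cT$} if it follows a moving top step $h$ with $\cT_h=\cT$. It has \emph{type $\cA$} if it precedes a visible top step $i$ with $\cA_i=\cA$. Otherwise it is \emph{neutral}. By part 3, these cases are exclusive, and $(f_V,\nu_V)$ equals $(R_\cT f,\nu)$, $(f,R_\cA\nu)$ and $(f,\nu)$ respectively. Taking a single residue in \eqref{eq:id2} gives
\[
\sum_{V\text{ of type }\cT}B_V(f',\nu)=0\quad\text{for all }f'\perp\cT,\qquad
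\sum_{V\text{ of type }\cA}B_V(f,\nu')=0\quad\text{for all }\nu'\perp\cA.
\]
Using these with $f'=R_\cT f$ and $\nu'=R_\cA\nu$ in \eqref{eq:id2} leaves $\sum_{V\text{ neutral}}B_V(f,\nu)=0$.

In each of these sums, every non-empty gap is followed by a step that is invisible for the pair concerned. For the last gap of a window, this comes from the closedness of the window. By induction, no gap is effective for the pairs in its sum. We draw two consequences for $(f,\nu)$.

\emph{A gap of type $\cT$ has no visible step.} Let $h$ be the top step before it. It is moving, hence invisible. Take $f'=\sum_{k\notin T_h}e_k$. Step $h+1$ is moving for $f'$ by (I2), hence invisible. By \eqref{eq:incl}, $\nu\perp\cT_h$. Now let $j,j+1$ be in the gap, with $j$ invisible. If $T_j\not\subset T_h$, then $j$ is moving for $f'$, so $j+1$ is invisible. If $T_j\subset T_h$, then $\cA_{j+1}\subset\cA_j+\cT_h$, so $j+1$ is again invisible.

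\emph{A gap of type $\cA$ has no moving step.} Let $i$ be the top step after it. It is visible, so $f$ vanishes on $T_i$. Suppose that $f_k\ne0$ for some $k\in T_j$ with $j$ in the gap. Then $k\notin S_i$, and by (I3) there is $\nu'\perp\cA_i$ with $\nu'_k\ne0$. By \eqref{eq:incl}, step $j$ or $j+1$ is visible for $\nu'$. That step is not $i$, so the gap is effective for $(f,\nu')$, a contradiction.

\medskip
\emph{5) Conclusion.} Suppose that a window contains a moving step $j$ and a visible step $j'\in\{j,j+1\}$. If $j$ is top, then $j'$ is not top by part 3. So $j'$ lies in a gap of type $\cT_j$, which is impossible.

Hence $j$ lies in a gap $V$. As $j$ is moving, $V$ does not precede a visible top step, so $j'\in V$. As $j'$ is visible, $V$ does not follow a moving top step. Thus $V$ is neutral and effective for $(f,\nu)$, which part 4 excludes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hit}}

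In this proof, $W$ is a terminal segment of the itinerary, possibly empty, whose steps have size at most $r$. Write $I(W)=\{l\}\cup\bigcup_{i\in W}T_i$. Let $i^*$ be its last step of size $r$, let $T=T_{i^*}$, and let $W'$ be the part of $W$ after $i^*$. If there is no such step, set $T=\emptyset$ and $W'=W$. By (I2) and $l\notin T_N$, we always have $I(W')\not\subset T$. We prove the following two statements for all such $W$.
\begin{itemize}
\item[$(P_r)$] For $1\le r\le d-1$: if $\supp f$ meets $T\cup I(W')$, then $(\Pi_Wf)_l\ne0$ at rank $r$.
\item[$(Q_r)$] For $0\le r\le d-2$: suppose that $\supp f$ meets $I(W)$, that $\supp f\subset\supp\nu$, and that $\nu$ has at most $r$ zero coordinates. Then $(\Pi_Wf)_l\ne0$ for $K=YHY^\top$, where $Y=[\xi_1,\dots,\xi_r,\nu]$, and where the $\xi_q$ and the symmetric matrix $H$ are generic.
\end{itemize}
Statement $(Q_0)$ is trivial, as $W$ is empty.

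\medskip
\emph{$(Q_{r-1})$ implies $(P_r)$.} If $f$ vanishes on $T$, take $\nu$ generic and $f'=f$. Otherwise take $\nu$ equal to $-f$ on $T$ and generic elsewhere, and set $f'=f+\nu$, whose support is the complement of $T$. In both cases $(Q_{r-1})$ applies to $W'$, $f'$ and $\nu$.

Moreover, $\nu$ is orthogonal to none of the spaces $\cA_i,\cT_i$ of dimension $r$. In the second case, such a space would be contained in $\cT_{i^*}$, hence equal to it, whereas $\nu\not\perp\cT_{i^*}$. So all steps of $W$ are defined for generic $K=YHY^\top$ with $Y=[\xi_1,\dots,\xi_{r-1},\nu]$.

The state after step $i^*$, when this step exists, is the unique point of $f+\operatorname{range}Y$ that vanishes on $T$. This point is $f'$. Hence $(\Pi_Wf)_l=(\Pi_{W'}f')_l\ne0$. We may take $H$ positive definite, so that $K$ is positive semi-definite of rank $r$. One such matrix proves $(P_r)$.

\medskip
\emph{$(P_r)$ implies $(Q_r)$.} Let $H_\epsilon=\operatorname{diag}(1,\dots,1,\epsilon)$. If $\supp f$ meets $T\cup I(W')$, take $H=H_0$ and apply $(P_r)$.

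Otherwise $i^*$ exists, it is not moving, and $\Pi_{W'}f=f$. Let $W''$ be the part of $W$ up to and including $i^*$. The vectors of $\operatorname{range}Y$ that vanish on $T$ are the multiples of $\rho=R_{\cT_{i^*}}\nu$. Thus $\Pi_{W''}f=f+\zeta\rho$ for a rational function $\zeta$, and
\[
(\Pi_Wf)_l=\zeta\cdot(\Pi_{W'}\rho)_l.
\]
It suffices to show that neither factor vanishes identically.

At $H=H_0$, the second factor is $(\Pi_W\nu)_l$. The set $T\cup I(W')$ has at least $r+1$ elements, so it meets $\supp\nu$, and this factor is non-zero by $(P_r)$.

At $H=H_\epsilon$, comparing the coordinates on $\nu$ gives $\zeta=\epsilon B_{W''}(f,\nu)$. Some step $j<i^*$ of $W$ is moving. Since $\supp f\subset\supp\nu$, we have $\nu\not\perp\cT_j$, so $W''$ is effective by \eqref{eq:incl}. It is also $r$-closed. By Lemma~\ref{lem:return}, $B_{W''}(f,\nu)$ is not identically zero at $\epsilon=0$. This proves $(Q_r)$.

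\medskip
Finally, apply $(P_{d-1})$ to the whole itinerary and $f=\mathbf1$. For small $\epsilon>0$, the choice $X=[\xi_1,\dots,\xi_{d-1},\epsilon f]$ and $w=(0,\dots,0,1/\epsilon)$ gives $(\Pi_N\cdots\Pi_1Xw)_l\ne0$ by continuity. This rational function of $(X,w)$ is thus not identically zero. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Replacing $(c_k)$ by $(\varsigma c_k)$ does not change the spaces $\cA_i$, so we take $\varsigma=1$. By homogeneity, we take $\|w\|=1$.

\subsection{Additional Quantities}

Let $P_u$ be the orthogonal projection on $\{x_k\mid k\in S(u)\}^\perp$. As in \citet{maennel}, set $D_u=P_uX^\top g_u$. Almost every $X$ satisfies the following.
\begin{itemize}
\item[(G1)] Any $d$ inputs are linearly independent.
\item[(G2)] If $|S(u)|\le d-1$, $g_u\ne0$ and $k\notin S(u)$, then $\ip{x_k}{D_u}\ne0$.
\item[(G3)] The conclusion of Proposition~\ref{prop:hit} holds for all admissible itineraries and all $l\notin T_N$.
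\end{itemize}
Indeed, given (G1), property (G2) says that the pairing attached to $(u,k)$ is non-degenerate at $K=XX^\top$. This is generic, since its size is at most $d$. Property (G3) is a countable family of generic conditions. We fix such an $X$.

Call $u$ \emph{stable} if $c_k<0$ for all $k\in S(u)$ and $D_u=X^\top g_u+\sum_{k\in S(u)}\eta_kc_kx_k$ with all $\eta_k\in(\gamma,1)$. For such a pattern, and any $z\in\R^d$ with $u_k\ip{x_k}{z}\ge0$ for all $k$,
\begin{equation}\label{eq:sharp}
G(z)-\ip{D_u}{z}=\sum_{k\in S(u)}c_k\big(\sigma(\ip{x_k}{z})-\eta_k\ip{x_k}{z}\big)\le-\kappa\|z-P_uz\|.
\end{equation}

\subsection{Construction of the Trajectory}

\begin{lem}\label{lem:continue}
Suppose that a solution moves with velocity $D_u$ in a stable cone $A^{-1}(u)$, and reaches a point $z\ne0$ whose pattern has zero set $S(u)\cup\{k\}$, with $k\notin S(u)$. Suppose also that $g_{A(z)}\ne0$. Then the solution can be continued, with velocity $D_{u'}$, in a stable cone $A^{-1}(u')$ such that $u'_k\ne u_k$.
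\end{lem}
\begin{proof}
Say $u_k=-1$, so that $\ip{x_k}{D_u}>0$; the other case is symmetric. Let $D^+=\sum_l\eta_l^+c_lx_l$ have minimal norm in $\partial G(z)$, under the extra constraint $\eta_k^+=1$ if $c_k>0$. Every free index $l$ has $c_l<0$, so optimality gives $\eta_l^+\in\partial\sigma(\ip{x_l}{D^+})$ for these indices. The monotonicity of $\partial\sigma$, applied to each $l\in S(u)$, then yields
\[
\|D^+-D_u\|^2\le c_k(\eta_k^+-\gamma)\ip{x_k}{D^+-D_u}.
\]
If $c_k>0$, it follows that $\ip{x_k}{D^+}>0$. If $c_k<0$, then $\ip{x_k}{D^+}<0$ would force $\eta_k^+=\gamma$ and $D^+=D_u$, which is absurd.

Thus $z+sD^+$ is a solution for small $s>0$. Its pattern $u'$ has $u'_k\ne u_k$, and $c_l<0$ on $S(u')$. As $D^+$ is orthogonal to the inputs indexed by $S(u')$, it equals $D_{u'}$. If some $l\in S(u')$ had $\eta_l^+\in\{\gamma,1\}$, changing $u'_l$ to the corresponding sign would give a pattern $u''$ with $D_{u''}=D^+\perp x_l$. This contradicts (G2).
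\end{proof}

\begin{lem}\label{lem:corners}
There is $N_*$, depending only on $X$, with the following property. Consider a polygonal solution of \eqref{eq:limit} with velocities among the $D_u$, each of whose corners lies on some $x_k^\perp$ that does not contain the preceding segment. Then it has at most $N_*$ corners.
\end{lem}
\begin{proof}
Consider a time interval, and let $F$ be the span of the $x_k$ whose hyperplanes are met during it. We bound the number of corners in the interval by induction on $\dim F$. There are none if $F=\{0\}$.

Let $p$ be the orthogonal projection of $v$ on $F$. At a corner, the velocity jumps by a combination of inputs that lie in $F$ and are orthogonal to $v$. Hence $\ip{p}{p'}$ is continuous. Its derivative is $\|p'\|^2$, so $\|p\|^2$ is convex. The zeros of $p$ thus form an interval, which contains at most one corner.

On each of the at most two remaining intervals, $\psi=\ip{p}{p'}/\|p\|$ is continuous, and
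\[
\psi'=\frac{\|p'\|^2-\psi^2}{\|p\|}\ge0,\qquad
\Big\|\Big(\frac p{\|p\|}\Big)'\Big\|=\frac{\sqrt{\|p'\|^2-\psi^2}}{\|p\|}.
\]
All the segments with a given speed $\|p'\|=b$ therefore contribute at most $\int_{-b}^b(b^2-\psi^2)^{-1/2}\,d\psi=\pi$ to the length of $p/\|p\|$. This length is at most $3^n\pi$.

By compactness, there is $\varrho>0$ such that, for every unit $z\in F$, the inputs $x_k\in F$ with $|\ip{x_k}{z}|\le\varrho\|x_k\|$ do not span $F$. There are finitely many possible $F$, so $\varrho$ depends only on $X$. Cut $p/\|p\|$ into at most $1+3^n\pi/\varrho$ arcs of length at most $\varrho$, and apply the induction hypothesis to each.
\end{proof}

Let $\cE$ be the union of the kernels of the linear forms in (G3), over the admissible itineraries with at most $N_*+1$ steps. The empty itinerary contributes the hyperplanes $x_l^\perp$. Let $w\notin\cE$ satisfy Condition~\ref{cond}.

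Start from $v_0=w$ in the open cone with pattern $u^1=A(w)$, which is stable. Given $v_{i-1}$ and $u^i$, move with velocity $D_{u^i}$. If $|S_i|=d-1$, or if the cone is never left, this is the last segment. Otherwise, let $v_i$ be the point where the cone is left, and let $k_i\notin S_i$ be any index with $\ip{x_{k_i}}{v_i}=0$.

The itinerary obtained so far is admissible.
\begin{itemize}
\item (I1) follows from Lemma~\ref{lem:continue}.
\item For (I2), let $u=u^{h+1}=u^j$ and $k=k_j$. Leaving the cone through $x_k^\perp$ requires $u_k\ip{x_k}{D_u}<0$. Entering it from a point of $x_k^\perp$ requires the opposite sign. So $k\notin T_h$.
\item (I3), and the requirement $g_j\ne0$, follow from Condition~\ref{cond} if $\gamma=0$. If $\gamma>0$, they follow from $|\supp g_j|=n-|S_j|\ge d+1-|T_j|$.
\item For (I4), note that by (I3), $S_j=\{k\mid e_k\in\cA_j\}$. So $\cA_j$ determines $S_j$, and $g_j$ up to a factor. Two distinct patterns can share these only if $\gamma>0$ and, outside $S_j$, one is constantly $+1$ and the other constantly $-1$. The coefficients $\eta_k$ of the second are then $\gamma$ times those of the first. They cannot both lie in $(\gamma,1)$, so $S_j=\emptyset$.
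\end{itemize}
Since $v_j-v_{j-1}\in X^\top\cA_j$, we have $Xv_i=\Pi_i\cdots\Pi_1Xw$. Lemma~\ref{lem:corners} gives $i\le N_*+1$. As $w\notin\cE$, the point $v_i$ lies on no hyperplane outside $T_i$. In particular it is non-zero, and $g_{A(v_i)}\ne0$ by Condition~\ref{cond}. Lemma~\ref{lem:continue} then provides $u^{i+1}$.

The construction stops after $N\le N_*$ corners, in a stable cone with pattern $u$. Denote the resulting solution by $v$. By (G1) and (G2), there are two cases.
\begin{itemize}
\item \emph{Growing case:} $A(D_u)=u$. The direction of $v$ tends to $w^*=D_u/\|D_u\|$, and $G(w^*)=\|D_u\|$.
\item \emph{Shrinking case:} the cone is the ray spanned by $w^*=-D_u/\|D_u\|$. Then $v$ reaches $0$, and $G(w^*)=-\|D_u\|$.
\end{itemize}
In both cases, \eqref{eq:sharp} shows that $w^*$ is a strict local maximum on the sphere. In the second one, the bound at distance $b$ from the ray reads $G\le-\|D_u\|\sqrt{1-b^2}-\kappa b$.

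The signs of the linear forms $w\mapsto\ip{x_l}{v_i}$ are constant on the component of $w$ in $\R^d\setminus\cE$. The same sequence of cones, and the same $w^*$, are thus valid on this whole component. It remains to prove uniqueness, which will follow from the next two lemmas.

\subsection{Global Stability}

Assume $\dist(w,\cE)\ge\alpha$ with $\alpha\le\frac12$, and let $0=s_0<\dots<s_N$ be the times at which $v$ visits $v_0,\dots,v_N$. In the shrinking case, set $s^*=s_N$. In the growing case, let $s^*=s_{N+1}$ be the first time $s\ge s_N$ with $\ip{v(s)}{D_u}\ge1$. There are finitely many itineraries, so
\begin{equation}\label{eq:margin}
s^*\le C,\qquad|\ip{x_l}{v_i}|\ge\kappa\alpha\ \text{ for }l\notin T_i,\qquad\kappa\alpha\le\|v\|\le C\ \text{ on }[0,s^*].
\end{equation}
The lower bound on $\|v\|$ holds because $\|Xv\|_1$ is affine on each segment, and increasing on the last one in the growing case.

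A \emph{$\delta$-solution} is an absolutely continuous curve $\tilde v$ with $\dist(\tilde v',\partial G(\tilde v))\le\delta$ almost everywhere. Statements about it are understood on its interval of definition.

\begin{lem}\label{lem:global}
If $0\le\delta\le\kappa\alpha$, every $\delta$-solution starting at $w$ satisfies $\|\tilde v-v\|\le C\delta$ on $[0,s^*]$.
\end{lem}
\begin{proof}
Let $\Delta=\|\tilde v-v\|$. We always have $\Delta'\le C$. When $\tilde v$ and $v$ lie strictly on the same side of every $x_k^\perp$ with $c_k>0$, the monotonicity of $\partial\sigma$ gives $\Delta'\le\delta$. This is the usual contraction argument \citep{brezis}.

There are boundedly many segments. It thus suffices to show that $\Delta_i:=\Delta(s_i)=O(\delta)$ implies $\Delta=O(\delta)$ on $[s_i,s_{i+1}]$. By \eqref{eq:margin} and (G2), on this interval,
\begin{equation}\label{eq:away}
|\ip{x_l}{v(s)}|\ge\kappa\min(\alpha,s_{i+1}-s)\qquad\text{for }l\notin T_i.
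\end{equation}
Let $\bar s$ be the first time in the interval at which $\tilde v$ meets one of these hyperplanes, or $s_{i+1}$ if there is none. By \eqref{eq:margin}, $\tilde v$ has the signs of $v_i$ outside $T_i$ on $[s_i,\bar s)$. The only index of $T_i$ that may have a positive coefficient is $k=k_i$.

Suppose that $i\ge1$ and $c_k>0$. We claim that $\tilde v$ is strictly on the new side of $x_k^\perp$ for $s_i+C\Delta_i<s<\bar s$. Say $u^i_k=-1$, and let $D=D_{u^i}$, so that $\ip{x_k}{D}>0$. On $[s_i,\bar s)$, every $D'\in\partial G(\tilde v)$ satisfies
\[
\ip{D'}{D}=\|D\|^2+c_k(\eta_k-\gamma)\ip{x_k}{D}\ge\|D\|^2,
\]
so $\|\tilde v'\|\ge\|D\|-\delta$. Almost everywhere, $(G\circ\tilde v)'=\ip{D'}{\tilde v'}$ for all such $D'$, because $\ip{x_l}{\tilde v'}=0$ almost everywhere on the set where $\ip{x_l}{\tilde v}=0$. With $L_s=\int_{s_i}^s\|\tilde v'\|$, this gives
\[
G(\tilde v(s))-G(v_i)\ge(\|D\|-2\delta)L_s-C\Delta_i.
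\]
Now suppose that $\ip{x_k}{\tilde v(s)}\le0$. Then $\tilde v(s)-v_i$ lies in a closed half-space that does not contain $D$. By \eqref{eq:sharp},
\[
G(\tilde v(s))-G(v_i)\le\ip{D}{\tilde v(s)-v_i}\le(1-\kappa)\|D\|(L_s+\Delta_i).
\]
For small $\delta$, the two bounds give $L_s\le C\Delta_i$, hence $s-s_i\le C\Delta_i$. This proves the claim.

In all cases, therefore, $\Delta'\le\delta$ on $[s_i,\bar s]$ outside an interval of length $C\Delta_i$. So $\Delta=O(\delta)$ up to $\bar s$. If $\bar s<s_{i+1}$, then \eqref{eq:away} and the smallness of $\delta/\alpha$ give $s_{i+1}-\bar s=O(\delta)$. We conclude with $\Delta'\le C$.
\end{proof}

\subsection{Local Stability of the Final Cone}

\begin{lem}\label{lem:local}
Let $\tilde v$ be a $\delta$-solution for $s\ge s^*$, with $\delta\le\kappa$ and $\Delta_*:=\|\tilde v(s^*)-v(s^*)\|\le\kappa\alpha$. In the growing case, $A(\tilde v(s))=u$ and $\ip{\tilde v(s)}{D_u}\ge0$ for all $s\ge s^*+C\Delta_*$. In the shrinking case, $A(\tilde v(s))=u$ from time $s^*+C\Delta_*$ until $\tilde v$ reaches $0$.
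\end{lem}
\begin{proof}
Let $p=\tilde v-P_u\tilde v$. As long as $\tilde v$ has the signs of $u$ outside $S(u)$, every $D'\in\partial G(\tilde v)$ satisfies $P_uD'=D_u$. Then \eqref{eq:sharp} gives
\[
\ip{D'}{p}=G(\tilde v)-\ip{D_u}{\tilde v}\le-\kappa\|p\|.
\]
For small $\delta$, the norm $\|p\|$ thus decreases at a rate bounded below until it is zero, and then stays zero. This takes a time at most $C\Delta_*$. Meanwhile $\tilde v$ moves by $O(\Delta_*)$, which by \eqref{eq:margin} cannot change the signs outside $S(u)$.

Afterwards, $\|\tilde v'-D_u\|\le\delta$. In the growing case, (G2) shows that $\ip{\tilde v}{D_u}$ and all the $u_l\ip{x_l}{\tilde v}$, $l\notin S(u)$, increase. The signs therefore never change. In the shrinking case, $\tilde v$ stays on a line, and the signs can only change at $0$.
\end{proof}

With $\delta=0$, Lemmas~\ref{lem:global} and~\ref{lem:local} show that $v$ is the only solution up to its first zero. This completes the proof of Theorem~\ref{thm:limit}. \qed

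\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We keep $X$ and $\cE$ from Appendix~\ref{app:limit}; note that $M>0$ by (G2). We write $C_*$ for the constant in the statement. It is chosen last, and large enough.

\subsection{Proof of Theorem~\ref{thm:main} (i)}

Let $B=\frac1n\sum_k\|x_k\|^2$ and $\delta(t)=B\sum_j(a_j^t)^2$. We have $|h_{\theta^t}(x_k)|\le\|x_k\|\sum_j(a_j^t)^2$, so Assumption~\ref{ass:loss} and \eqref{eq:neuron} give
\begin{equation}\label{eq:pert}
\dist(D_j^t,\partial G(w_j^t))\le\delta(t),\qquad|\dot a_j^t|\le(M+\delta(t))|a_j^t|.
\end{equation}
As long as $\int_0^t\delta\le\ln2$, Gr\"onwall's inequality yields the bounds in (i), and thus
\begin{equation}\label{eq:delta}
\delta(t)\le4B\lambda^2e^{2Mt}.
\end{equation}
For $t\le\tau$, this implies $\int_0^t\delta\le2Be^{-2MC_*}/M<\ln2$. By continuity, (i) and \eqref{eq:delta} hold up to $\tau$. The second bound in \eqref{eq:pert} also shows that $a_j^t$ never vanishes, so neither does a balanced neuron. \qed

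\subsection{Proof of Theorem~\ref{thm:main} (ii)}

Drop the index $j$, and assume $a^0>0$ by symmetry. We may suppose that $\tau\ge C_*\ln\frac1\alpha$. Let $v$ and $w^*$ be given by Theorem~\ref{thm:limit} for $w=\bar w^0$. Define
\[
s(t)=\frac1{\|w^0\|}\int_0^ta^{t'}\,dt',\qquad\tilde v(s(t))=\frac{w^t}{\|w^0\|}.
\]
By \eqref{eq:pert}, $\dist(\tilde v',\partial G(\tilde v))\le\delta(t)$ at $s(t)$. Also $\dot s\ge\|\tilde v\|$.

\paragraph{Reaching the final cone.} On each segment of $v$, we have $\|v(s)\|\ge\kappa\max(\alpha,|s-\hat s|)$, where $\hat s$ is the time at which the supporting line is closest to $0$. With \eqref{eq:margin}, this gives a constant $C_0$ such that
\[
1+2\int_0^{s^*}\frac{ds}{\|v(s)\|}<t_0:=C_0\ln\frac1\alpha.
\]
By \eqref{eq:delta}, $\delta\le4B\alpha^{2M(C_*-C_0)}$ on $[0,t_0]$, and $\delta\le4Be^{-2MC_*}$ on $[0,\tau]$. For large $C_*$, the first bound is an arbitrarily small multiple of $\alpha$, and the second is an arbitrarily small constant.

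Lemma~\ref{lem:global} thus applies up to $\min(s^*,s(t_0))$, where it gives $\|\tilde v\|\ge\|v\|/2$. Since $dt\le ds/\|\tilde v\|$, the value $s^*$ is reached before time $t_0-1$, with $\Delta_*$ an arbitrarily small multiple of $\alpha$. On $[s^*,s^*+C\Delta_*]$ we have $\|\tilde v\|\ge\kappa\alpha$, so this interval takes less than one unit of the time $t$.

Lemma~\ref{lem:local} therefore describes the neuron on $[t_0,\tau]$. This settles the case $\mu<0$. If $\mu>0$, it gives $A(w^t)=A(w^*)$ and $\ip{w^*}{w^t}\ge0$ on this interval.

\paragraph{Rate of alignment.} Let $\mu>0$ and $t\in[t_0,\tau]$. Since $D_u=\mu w^*$,
\[
\|\dot w^t-\mu a^tw^*\|\le\delta(t)a^t,\qquad|\dot a^t-\mu\ip{w^*}{w^t}|\le\delta(t)a^t.
\]
The quantity $y=a+\ip{w^*}{w}$ lies in $[a,2a]$ and satisfies $|\dot y-\mu y|\le2\delta y$. As $\int_0^\tau\delta\le\ln2$,
\begin{equation}\label{eq:growth}
\tfrac18e^{\mu(t-t')}\le a^t/a^{t'}\le8e^{\mu(t-t')}\qquad\text{for }t_0\le t'\le t.
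\end{equation}
Together with (i) at time $t_0$, this gives the second part of \eqref{eq:rate}.

Let $w_\perp$ be the component of $w$ orthogonal to $w^*$. By \eqref{eq:delta} and \eqref{eq:growth},
\[
\|w_\perp^t\|\le a^{t_0}+\int_{t_0}^t\delta(t')a^{t'}\,dt'\le a^{t_0}+Ca^t\lambda^2e^{2Mt}.
\]
The conserved quantity $(a^t)^2-\|w^t\|^2$ is at most $(a^{t_0})^2$. Since $0\le\ip{w^*}{w^t}\le a^t$,
\begin{align*}
1-\frac{\ip{w^*}{w^t}}{a^t}&\le1-\frac{\ip{w^*}{w^t}^2}{(a^t)^2}
=\frac{(a^t)^2-\|w^t\|^2+\|w_\perp^t\|^2}{(a^t)^2}\\
&\le Ce^{-2\mu(t-t_0)}+C\lambda^4e^{4Mt}.
\end{align*}
Finally, $Ce^{2\mu t_0}\le\alpha^{-C_*}$ for large $C_*$, which gives the first part of \eqref{eq:rate}. \qed

\subsection{Proof of Corollary~\ref{coro}}

As $\cE$ is a finite union of hyperplanes, the event $\dist(\bar w_j^0,\cE)<\alpha$ has probability at most $C\Gamma\alpha$. Take $\alpha=\lambda^\beta$ and work outside this event. For small $\beta$ and $\lambda$, the time $t$ lies in the range of Theorem~\ref{thm:main}~(ii). If $\mu_j<0$, the alignment is exact. Otherwise,
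\[
\Big\|\frac{w_j^t}{\|w_j^t\|}-w_j^*\Big\|^2\le2\lambda^{2\varepsilon\mu_j/M-C\beta}+2C\lambda^{4(1-\varepsilon)}.
\]
Since $\mu_j$ takes finitely many values, the right side is at most $\lambda^{2\beta}$ once $\beta$, and then $\lambda_0$, are small enough. \qed

\end{document}
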